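\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\TMO}{\mathrm{TMO}}

\title{A Square-Root Law for Robust Optimization Over Time on Multimodal Landscapes under Isotropic Gaussian Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust Optimization Over Time (ROOT) rests on the idea that giving up present fitness can buy a longer deployment. For one spherical peak under isotropic Gaussian dynamics this is known to be impossible, because the current optimum also survives longest. The benchmarks of the field are multimodal, however. This paper determines how much can be bought on an arbitrary landscape of identical, independently moving peaks. Measure time in units of the single-peak lifetime scale. If some solution has expected survival time $X$, then some current optimum has expected survival time at least $\sqrt X$, up to a factor polynomial in the dimension and in $\log X$. The bound is uniform in the number and positions of the peaks, the volatility and the threshold. The exponent $1/2$ is optimal: on suitable high-dimensional landscapes, every current optimum survives only $X^{1/2+o(1)}$. More generally, if the optimum is allowed an acceptance ball of $\kappa$ times the volume, with $1\le\kappa<2$, the exact exponent is $\kappa/2$. Multimodality alone thus creates a trade-off between fitness and persistence, and doubling the acceptance volume removes it up to the stated factor.
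\end{abstract}

\noindent\textbf{Keywords:} robust optimization over time; survival time; moving peaks; Gaussian random walk; positive-definite kernel; deployment persistence

\section{Introduction}

There are two established ways of responding to a changing objective function. \emph{Tracking the moving optimum} (TMO) deploys a solution that is optimal now. \emph{Robust Optimization Over Time} (ROOT) accepts a suboptimal solution if it can stay in service for longer \citep{yu,jin}. The usual measure of persistence is \emph{survival time}, the number of environmental changes until fitness first falls below a threshold \citep{fu}. The case for ROOT depends on how much survival time is lost by insisting on a current optimum.

Most of the evidence comes from variants of the moving peaks benchmark \citep{branke}, and it favors the peak centers. \citet{yazdani} track several peaks and select the deployment from among them. \citet{adam} found that the center of the highest peak outperformed published ROOT methods, and they questioned whether the benchmark is suitable for ROOT.

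\citet{novoa} explained the case of one spherical peak whose center follows an isotropic Gaussian random walk. He bounded the expected survival time and proved that the current optimum maximizes it. He left multimodal landscapes open, as a setting in which this conclusion might fail. With several peaks, a solution can be passed from one to another, so its lifetime is no longer the exit time of a single walk. The closest probabilistic work is that of \citet{pss}, who bound the tail of the time until a fixed point is left uncovered by a homogeneous Poisson system of Brownian balls. Their bounds average over the initial configuration. In ROOT that configuration is given, and the point is chosen in response to it.

This paper compares the two paradigms on every landscape of identical peaks in $\R^d$. Let $\OPT$ be the largest expected survival time of a solution, $\TMO_1$ the largest among current optima, and $T$ the single-peak lifetime scale. Theorem~\ref{thm:lower} shows that
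\[
 \frac{\TMO_1}{T}\ \ge\ \frac{\sqrt{\OPT/T}}{\bigl(2d+\log(\OPT/T)\bigr)^{C}}
\]
with an absolute constant $C$. Theorem~\ref{thm:upper} shows that the square root cannot be replaced by a higher power, even at the cost of a factor subexponential in $d$. Both theorems also give the exact exponent when the threshold is slightly relaxed.

The square root has a simple source. A solution can survive to time $s$ roughly when the expected number of peaks covering it stays above $\log s$. We show that some peak center retains, at all smaller scales simultaneously, half of the coverage that any solution has at a large scale. Halving a logarithm takes a square root. The factor one half is sharp, because the peaks can be arranged so that each center, at a scale of its own, sees only a half-space of the others.

Section~\ref{sec:model} sets up the model and relates survival to coverage. Section~\ref{sec:bounds} proves the two theorems. Section~\ref{sec:deploy} draws their consequences for deployment, and Section~\ref{sec:end} discusses limitations.

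\section{Multimodal deployment model}\label{sec:model}

We first extend the single-peak model to any number of peaks. We then prove two estimates that connect survival, which depends on whole trajectories, to a quantity computed at one time.

\subsection{Landscapes and survival time}

A \emph{landscape} is a finite list of centers $c_1,\dots,c_N\in\R^d$, with repetitions allowed. Peak $i$ starts at $c_i(0)=c_i$, and all increments $c_i(t+1)-c_i(t)$ are independent with law $\mathcal N(0,\sigma^2I_d)$. The fitness in environment $t$ is
\[
 f^{(t)}(x)=-\min_i|x-c_i(t)|^2 .
\]
The current optima are therefore exactly the centers. For $N=1$ this is the model of \citet{novoa}.

The threshold $-\delta^2$ accepts the points within distance $\delta$ of a peak. For $1\le\kappa\le2$, the radius $\delta_\kappa=\kappa^{1/d}\delta$ multiplies the volume of each acceptance ball by $\kappa$. Define
\[
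 \tau_\kappa(x)=\inf\{t\ge1: f^{(t)}(x)<-\delta_\kappa^2\},\qquad
 \OPT=\sup_{x\in\R^d}\E\tau_1(x),\qquad
 \TMO_\kappa=\max_i\E\tau_\kappa(c_i).
\]
Thus TMO is allowed to break ties among current optima in the best possible way. The natural unit of time is
\[
 T=\max\{1,\ \delta^2/(d\sigma^2)\}.
\]
A walk started at the center of a ball of radius $\delta$ has expected exit time at least $T$ \citep{novoa}. Hence $\OPT\ge T$ and $\TMO_\kappa\ge T$.

\subsection{Coverage and probabilistic foundations}

In all proofs we rescale space so that $T\sigma^2=1$, and we put $h=1/T\le1$. Then $\delta^2\le d$, with equality if $h<1$. We realize the peaks as $c_i+W_i(s)$, with independent standard Brownian motions $W_i$, inspected at the \emph{observation times} $s=h,2h,\dots$. The survival time on this clock is $\vartheta_\kappa(x)=\tau_\kappa(x)/T$. The letter $C$ denotes an absolute constant whose value may change.

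Let $g_s$ be the density of $W(s)$, let $v_r$ be the volume of the ball $B_r$, and write $v=v_\delta$. Define
\[
 k^r_s(y)=\Pr(|y+W(s)|\le r),\qquad R^r_s(x)=\sum_i k^r_s(c_i-x).
\]
The \emph{coverage} $R^r_s(x)$ is the expected number of peaks within distance $r$ of $x$ at time $s$.

The function $k_s^r$ is radial and non-increasing in $|y|$ \citep{anderson}. The Gaussian formula shows that $s^{d/2}k_s^r(y)$ is non-decreasing in $s$, and that $g_s(y)$ increases in $s$ while $ds\le|y|^2$. Since $v\le(2\pi e)^{d/2}$,
\begin{equation}\label{eq:sup}
 k^r_s\le\min\{1,\,2(e/s)^{d/2}\}\le 4/\sqrt s\qquad(r\le\delta_2).
\end{equation}
For $0<\eta\le1/2$ we have $(1-\eta/d)^{-d/2}\le1+\eta$. Combining this with $|y|^2/s\le|y'|^2/u+|y-y'|^2/(s-u)$ for $u=(1-\eta/d)s$ gives
\begin{equation}\label{eq:shift}
 g_{(1-\eta/d)s}(y')\le e^{2\eta}g_s(y)\qquad\text{whenever }s\ge d\,|y-y'|^2/\eta^2 .
\end{equation}

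By \eqref{eq:sup}, the coverage at a time $s\ge e(4N)^{2/d}$ is at most $1/2$ for every initial configuration. Take the first such observation time and apply the Markov property at its multiples, as in the block argument of \citet{novoa}. This yields
\begin{equation}\label{eq:block}
 \E\vartheta_\kappa(x)\le 90\,N^{2/d}\qquad\text{for every landscape and every }x.
\end{equation}

The next two lemmas do not depend on $N$. The first is a union bound of the kind used by \citet[Section 3]{pss}.

\begin{lemma}[High coverage prevents failure]\label{lem:high}
Let $0<\eta\le1/2$, $r=(1-\eta/d)\delta_\kappa$, $0<s_0\le H$ and $H\ge1$. The probability that, at some observation time in $[s_0,H]$, no peak is within $\delta_\kappa$ of $x$ is at most
\[
 2Hd^2\eta^{-3}\exp\Bigl(-(1-\eta)\inf_{s_0\le s\le H}R^r_s(x)\Bigr).
\]
\end{lemma}

\begin{proof}
If $h=1$, there are at most $H$ observation times, and failure at time $s$ has probability at most $\exp(-R_s^r(x))$.

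If $h<1$, then $\delta_\kappa-r\ge\eta/\sqrt d$. By Doob's inequality, a peak moves farther than this during an interval of length $\ell=\eta^3/d^2$ with probability at most $\eta$. So peak $i$ covers $x$ throughout $[s,s+\ell]$ with probability at least $(1-\eta)k^r_s(c_i-x)$. By independence, no peak does so with probability at most $\exp(-(1-\eta)R^r_s(x))$. At most $2H/\ell$ such intervals cover $[s_0,H]$.
\end{proof}

For the converse, put
\[
 \Lambda(S)=\log\frac{S}{d\log^5S}.
\]

\begin{lemma}[Low coverage forces failure]\label{lem:low}
If $S\ge Cd^2$ and $R^{\delta_\kappa}_S(x)\le\Lambda(S)$, then $\Pr(\vartheta_\kappa(x)>S)\le S^{-2}$.
\end{lemma}

\begin{proof}
Let $\eta=1/\log S\le1/8$, and choose a multiple $m$ of $h$ in $[32\eta^{-2},33\eta^{-2}]$. The interval $[(1-\eta/d)S,S]$ contains a set $\mathcal J$ of
\[
 n=\lfloor\eta S/(4dm)\rfloor\ge S/(Cd\log^3S)
\]
observation times spaced $2m$ apart. Let $N_s$ count the peaks covering $x$ at time $s$. By the monotonicity of $s^{d/2}k_s$, we have $\E N_s\le R:=\Lambda(S)+1\le1/\eta$ for $s\in\mathcal J$.

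Let $\mathcal G$ be generated by the positions of all peaks at the times $s\pm m$, $s\in\mathcal J$. Given $\mathcal G$, the positions at the times of $\mathcal J$ are Gaussian with covariance $(m/2)I_d$, independently over peaks and times. By \eqref{eq:sup}, each covers $x$ with conditional probability at most $\eta$. Put $Y_s=\E[N_s\mid\mathcal G]$ and $Y=n^{-1}\sum_{s\in\mathcal J}Y_s$. Then $\Pr(N_s=0\mid\mathcal G)\ge e^{-Y_s/(1-\eta)}$, and convexity gives
\begin{equation}\label{eq:cond}
 \Pr(\vartheta_\kappa(x)>S\mid\mathcal G)\le\exp\bigl(-n\,e^{-Y/(1-\eta)}\bigr).
\end{equation}

We control $Y$ by the expansion of \citet{khas}. Let $Z_i$ count the times of $\mathcal J$ at which peak $i$ covers $x$, and let $z=n^{-1/2}\le\eta$. After any such time, the conditional expected number of later ones is at most $\sum_{l\le n}4/\sqrt{2ml}\le\eta\sqrt n$. Expanding $(1+z)^{Z_i}$ over increasing tuples of times gives
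\[
 \E(1+z)^{Z_i}\le1+z\,\E Z_i\sum_{l\ge0}\eta^l .
\]
By independence and conditional Jensen, $\E(1+z)^{nY}\le\exp(znR/(1-\eta))$. Since $\log(1+z)\ge(1-\eta)z$ and $\eta R\le1$, Markov's inequality gives $\Pr(Y>R+6)\le e^{-\sqrt n}$.

If $Y\le R+6$, then $Y/(1-\eta)\le R+8$, and \eqref{eq:cond} is at most $\exp(-\log^2S/C)$. The sum of the two bounds is at most $S^{-2}$ when the constant in the hypothesis is large enough.
\end{proof}

Survival therefore requires coverage of about $\log s$ at every large time $s$. A deficit at a single scale ends a deployment, however favorable the later scales are.

\section{Survival-time bounds for current optima}\label{sec:bounds}

To bound $\TMO_\kappa$ from below, we need one center that is well covered at all scales. We find it with positive-definite kernels, as in the sphere-packing bounds of \citet{blich} and \citet{ce}. We then construct landscapes on which the resulting exponent is attained.

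\subsection{A positive-definite minorant}

The kernel $k^r_s$ is not positive definite, so we compare it with
\[
 \varphi_0=v_r^{-2}\,\mathbf 1_{B_r}*\mathbf 1_{B_r},\qquad \varphi_u=\varphi_0*g_u\quad(u>0).
\]
These are continuous radial probability densities. Their Fourier transforms are integrable, non-negative and non-increasing in $u$. The comparison must lose no factor depending on $d$, because coverage enters survival time through an exponential.

\begin{lemma}[Kernel comparison]\label{lem:kernel}
Let $r\le\delta_2$ and $0<\eta\le1/2$. For an absolute constant $a_0>0$,
\begin{align}
 k^r_s&\ge a_0\,v_r\,\varphi_{s-r^2/d}&&\text{if }s\ge r^2/d,\label{eq:k1}\\
 k^r_s&\ge e^{-2\eta}\,v_r\,\varphi_{(1-\eta/d)s}&&\text{if }s\ge36d^2/\eta^2.\label{eq:k2}
\end{align}
Moreover, $\Pr\bigl(|W(s)|\le r\text{ for all }s\le r^2/d\bigr)\ge a_0$.
\end{lemma}

\begin{proof}
Inequality \eqref{eq:k2} follows by averaging \eqref{eq:shift} over shifts of length at most $3r\le6\sqrt d$.

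By scaling and convolution, it suffices to prove \eqref{eq:k1} for $r=1$ and $s=1/d$, at a point $y=-2te_1$ with $0<t<1$. Let $U$ be uniform in the unit ball and $F(t)=\Pr(U_1\ge t)$. The intersection of two unit balls at distance $2t$ consists of two caps, so $v_1\varphi_0(y)=2F(t)$.

The vector $W(1/d)$ has the law of $e^wU$, where $de^{2w}$ is an independent $\chi^2_{d+2}$ variable. The event $|y+e^wU|\le1$ holds whenever
\[
 U_1\ge\frac{4t^2-1+e^{2w}}{4te^w}=t\cosh w+\Bigl(\frac1{2t}-t\Bigr)\sinh w=:t'.
\]
Restrict to $|w|\le1/(6\sqrt d)$, with the sign of $w$ that makes the $\sinh$ term non-positive. For either sign this event has probability bounded below uniformly in $d$, by the central limit theorem.

If $t\ge4/5$, then $t'\le t+w^2-|w|/6\le t$. If $t<4/5$, then $t'\le t+1/(36d)$, and shrinking the cap $\{U_1\ge t\}$ toward $e_1$ gives $F(t')\ge(1-5/(36d))^dF(t)$. In both cases $F(t')\ge F(t)/2$, which proves \eqref{eq:k1}.

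For the last claim, rescale to $r^2=d$. Suppose $W$ first reaches the sphere at time $1-u\le1$. Then $|W(1)|^2-d$ has conditional mean $du$ and variance at most $6du$. By Chebyshev's inequality it is at most $-\sqrt d$ with probability at most $3/(2\sqrt d)$. The probability of staying in the ball is therefore at least
\[
 \Pr(\chi_d^2\le d-\sqrt d)-3/(2\sqrt d),
\]
which has a positive limit. That probability is also positive for each fixed $d$.
\end{proof}

\subsection{A lower bound from a single well-covered center}

The next lemma is the main step. Its proof assigns a scale to each center and charges each pair to the larger of its two scales. This is a form of the Kolmogorov--Seliverstov--Plessner device for maximal inequalities \citep[Chapter XIII]{zygmund}.

\begin{lemma}[Half of the coverage at every scale]\label{lem:half}
Let $r\le\delta_2$, $0<\eta\le1/2$ and $d(8+H)\le\eta^3S$. For every $x$ there is an index $i$ such that
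\[
 \sum_j\varphi_u(c_i-c_j)\ \ge\ e^{-5\eta}\,\frac{R^\delta_S(x)}{2v}\qquad\text{for all }0\le u\le H.
\]
\end{lemma}

\begin{proof}
Take $x=0$. For each $i$, let $u_i\in[0,H]$ minimize the sum in the statement, and let $\rho$ be the largest of these minima. We must show that $R^\delta_S(0)\le2\rho v\,e^{5\eta}$.

Suppose the ball $B_a$ contains $n$ centers. Label them $1,\dots,n$ so that $u_1\le\dots\le u_n$, and put
\[
 Q_l(u)=\sum_{i,j\le l}\varphi_u(c_i-c_j)
 =\frac1{(2\pi)^d}\int\Bigl|\sum_{j\le l}e^{\mathrm i\langle\xi,c_j\rangle}\Bigr|^2\widehat\varphi_u(\xi)\,d\xi .
\]
Each $Q_l$ is non-increasing in $u$. We have $Q_1(u_1)\le\rho$, and for $l\ge2$,
\[
 Q_l(u_l)\le Q_{l-1}(u_l)+2\rho\le Q_{l-1}(u_{l-1})+2\rho .
\]
Hence $Q_n(H)\le2\rho n$.

Let $Z$ have density $\varphi_H$, so that $\E|Z|^2\le2r^2+dH\le\eta^3S$. For $y\in B_a$ and a unit vector $e$ parallel to $y$,
\[
 |y+Z|^2\le(1+\eta/d)a^2+(d/\eta)\langle e,Z\rangle^2+|Z|^2 .
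\]
Since $Z$ is radial, the last two terms have total mean at most $2\eta^2S$. Thus $y+Z$ lies, with probability at least $1-\eta$, in the centered ball $D$ of squared radius $(1+\eta/d)(a^2+2\eta S)$. The Cauchy--Schwarz inequality for the positive-definite kernel $\varphi_H$ gives
\[
 (1-\eta)^2n^2\le\Bigl(\sum_{i\le n}\int_D\varphi_H(c_i-z)\,dz\Bigr)^2
 \le Q_n(H)\iint_{D\times D}\varphi_H(z-z')\,dz\,dz'\le2\rho n\operatorname{vol}(D).
\]
Consequently
\begin{equation}\label{eq:count}
 \#\{i:c_i\in B_a\}\le2\rho\,e^{4\eta}\operatorname{vol}\bigl(B_{\sqrt{a^2+2\eta S}}\bigr).
\end{equation}

Write $k^\delta_S(y)=K(|y|^2)$. The superlevel sets of $k^\delta_S$ are centered balls, so integrating \eqref{eq:count} over the levels gives
\[
 R^\delta_S(0)\le2\rho\,e^{4\eta}\int K\bigl((|z|^2-2\eta S)_+\bigr)\,dz .
\]
The function $e^{|y|^2/(2S)}k^\delta_S(y)$ is radial, and it is convex because it is a mixture of exponentials of linear functions. It is therefore non-decreasing in $|y|$. It follows that the integrand is at most $e^\eta k^\delta_S(z)$, whose integral is $e^\eta v$.
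\end{proof}

\begin{theorem}[Square-root guarantee]\label{thm:lower}
There is an absolute constant $C$ such that, for all $d,\sigma,\delta$, every landscape and every $\kappa\in[1,2]$,
\[
 \frac{\TMO_\kappa}{T}\ \ge\ \frac{X^{\kappa/2}}{(2d+\log X)^C},\qquad\text{where }X=\frac{\OPT}{T}.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:block}, $X$ is finite. Since $\TMO_\kappa\ge T$, we may assume $X\ge(2d)^{C_0}$ for a large absolute constant $C_0$.

Choose $x$ with $\E\vartheta_1(x)>X/2$. Some $S\ge X/4$ satisfies $\Pr(\vartheta_1(x)>S)>S^{-2}$, since otherwise the expectation would be at most $X/4+4/X$. Lemma~\ref{lem:low} gives $R^\delta_S(x)>\Lambda(S)$. Set
\[
 \eta=\frac1{\log S},\qquad r=(1-\eta/d)\delta_\kappa,\qquad s_1=\frac{36d^2}{\eta^2},\qquad H=\frac{S^{\kappa/2}}{(d\log S)^{10}} .
\]
For large $C_0$ we have $s_1\le H$ and $d(8+H)\le\eta^3S$. Also $v_r\ge(1-\eta)\kappa v$ and $\eta\Lambda(S)\le1$. Lemma~\ref{lem:half} therefore provides a center $c_i$ with
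\[
 v_r\sum_j\varphi_u(c_i-c_j)\ge\tfrac\kappa2\Lambda(S)-C\qquad(0\le u\le H).
\]

We follow the deployment $c_i$ through three periods. On $[0,r^2/d]$, its own peak covers it with probability at least $a_0$.

On $[r^2/d,s_1]$, inequality \eqref{eq:k1} gives $R^r_s(c_i)\ge(a_0/4)\log S$. By Lemma~\ref{lem:high}, failure in this period has probability at most $Cd^4S^{-a_0/8}\log^5S$.

On $[s_1,H]$, inequality \eqref{eq:k2} gives $R^r_s(c_i)\ge\frac\kappa2\Lambda(S)-C$. Failure in this period has probability at most
\[
 CHd^2(\log S)^3\Bigl(\frac{d\log^5S}{S}\Bigr)^{\kappa/2}\le\frac{C}{\log^2S}.
\]

For large $C_0$, the two failure probabilities sum to at most $a_0/2$. Hence $\E\vartheta_\kappa(c_i)\ge a_0H/2$. The theorem follows because $H$ increases with $S$ in this range and $S\ge X/4$.
\end{proof}

The proof also identifies the deployment. For a horizon $H$, it selects the center that maximizes $\min_{u\le H}\sum_j\varphi_u(c_i-c_j)$. This score uses only the distances between the current optima.

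\subsection{A matching upper bound}

We now show that the factor one half in Lemma~\ref{lem:half} reflects a real loss. The construction uses the cutoff phenomenon for product chains \citep{diaconis}: in high dimension, product densities can become uniform abruptly under Gaussian smoothing.

\begin{lemma}[A density that sees half of itself]\label{lem:medium}
For every $\zeta>0$ there are a dimension $d_1$, a continuous periodic function $m:\R^{d_1}\to[0,\infty)$ of mean one, and a finite set $\Sigma\subset(0,\infty)$ such that
\[
 \min_{s\in\Sigma}(m*g_s)(z)\le\tfrac12+\zeta\qquad\text{whenever }m(z)>0 .
\]
\end{lemma}

\begin{proof}
Fix a large integer $q$ and let $k=q^3$. Choose $\eta\in(0,1)$ with $e^\eta<1+1/q$ and $e^{-1/(k\eta)}<1/q$. In $\R^k$ let $u_j=e_j-k^{-1}(1,\dots,1)$, so that $|u_j|\le1$ and $\langle u_i,u_j\rangle=-1/k$ for $i\ne j$. For $1\le j\le k$ and a large integer $n$, put
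\[
 A_j=\eta^{2(k-j)}u_j,\qquad K_j=2\eta^{1-4(k-j)},\qquad s_j=2\log(n/K_j).
\]
On $\R^{k\times n}$ define non-negative periodic functions of mean one by
\[
 \nu_j(z)=\prod_{p\le k,\ l\le n}(1+A_{jp}\cos z_{pl}).
\]

Convolution with $g_{s_j}$ multiplies each cosine by $K_j/n$. With $M_p(z)=n^{-1}\sum_l\cos z_{pl}$, we obtain
\[
 (\nu_i*g_{s_j})(z)\le\exp\bigl(K_j\langle A_i,M(z)\rangle\bigr).
\]
If $z$ has density $\nu_j$ on the torus, then $M(z)\to A_j/2$ in probability as $n\to\infty$. The exponent therefore converges to $\eta^{1+2(j-i)}\langle u_i,u_j\rangle$. This is at most $\eta$ for $i\le j$, and at most $-1/(k\eta)$ for $i>j$. Hence the open periodic set
\[
 G_j=\bigl\{z:\ \nu_i*g_{s_j}(z)<1+1/q\ \text{ for all }i\le j,\quad \nu_i*g_{s_j}(z)<1/q\ \text{ for all }i>j\bigr\}
\]
has $\nu_j$-probability tending to one.

Add one coordinate $y$. Let $w=\sqrt{2\log n}$, so that $s_j/w^2\to1$ for each $j$, and define
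\[
 I_j=\Bigl(\frac{(j-1)w}q,\frac{jw}q\Bigr)+(q^2+q)w\,\mathbb Z,\qquad
 m_0(y,z)=\sum_j\mathbf 1_{I_j}(y)\,\mathbf 1_{G_j}(z)\,\nu_j(z).
\]
The mean of $m_0$ tends to $q/(q+1)$.

If $m_0(y,z)>0$, then $y\in I_j$ and $z\in G_j$ for some $j$. A displacement taking $y$ into $I_1\cup\dots\cup I_j$ is either at most $w/q$ or at least $qw$. For large $n$, a centered Gaussian of variance $s_j$ does this with probability at most $1/2+1/q$. Thus
\[
 (m_0*g_{s_j})(y,z)\le(1+1/q)(1/2+1/q)+1/q .
\]
The function $m_0$ is bounded and lower semicontinuous, so it has a non-negative continuous periodic minorant with nearly the same mean. Normalizing this minorant proves the lemma when $q$, and then $n$, are large enough.
\end{proof}

Peaks distributed with this density give good coverage at late times, although each of their own centers fails early. It remains to carry one solution through the early period without carrying any center along with it.

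\begin{theorem}[Sharpness of the exponent]\label{thm:upper}
There are absolute constants $a,T_*>0$ with the following property. Let $1\le\kappa<2$ and $\varepsilon>0$. Let $d$ be sufficiently large in terms of $\kappa$ and $\varepsilon$, and put $S=e^{ad}$. For all $\sigma,\delta$ with $T\ge T_*$, there are a landscape and a solution $x$, at distance $\delta/100$ from a current optimum, such that
\[
 \Pr\bigl(\tau_1(x)>TS\bigr)\ge\tfrac12\qquad\text{and}\qquad \TMO_\kappa\le T\,S^{\kappa/2+\varepsilon}.
\]
\end{theorem}

\begin{proof}
We may assume $\kappa/2+\varepsilon<1$. In the rescaled model $\delta^2=d$. Take $x=0$. The signs $-$ and $+$ on $k$, $R$ and $v$ refer to the radii $(1-d^{-2})\sqrt d$ and $\delta_\kappa$. Asymptotic notation refers to $d\to\infty$ with $\kappa,\varepsilon$ fixed. A quantity is \emph{exponentially small} if it is at most $e^{-a_1d}$ for large $d$, with $a_1>0$ absolute. None of these rates will depend on $a\in(0,1]$, which is fixed in Step 6.

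\smallskip
\emph{Step 1: a ladder of stacks.}
Stack $j$ consists of $n_j$ peaks at a point $z_j=(-1)^jb_j\sqrt{dt_j}\,e_1$. Start with $n_0=t_0=1$ and $b_0=1/100$. Recursively put
\begin{gather*}
 \alpha_j=(1-2b_j^2)t_j,\qquad z_{j+1}=(-1)^{j+1}10\sqrt{dt_j}\,e_1,\qquad
 n_{j+1}=\bigl\lceil d^2/k^-_{\alpha_j}(z_{j+1})\bigr\rceil,\\
 t_{j+1}=(n_{j+1}v)^{2/d}/(2\pi),\qquad b_{j+1}=10\sqrt{t_j/t_{j+1}} .
\end{gather*}
If $t_j\ge1$, every point $p$ within $\sqrt d$ of $z_{j+1}$ satisfies
\begin{equation}\label{eq:p}
 81\,dt_j\le|p|^2\le121\,dt_j .
\end{equation}
Insert these bounds in $k^-_{\alpha_j}(z_{j+1})$. For large $d$, induction gives
\[
 e^{80}\le t_{j+1}/t_j\le e^{122},\qquad e^{-61}\le b_j\le1/100 .
\]
Take $T_*=e^{122}$. Then $h\le b_j^2t_j$, so there is an observation time
\[
 \beta_j\in[(1+b_j^2)t_j,\,(1+2b_j^2)t_j].
\]

Let $\zeta=\varepsilon/6$ and $\lambda^2=S^{\kappa/2+5\zeta}$. Stop the ladder at the first $J$ with $t_J\ge d\lambda^2$. Then $t_J\le Cd\lambda^2=o(S)$ and $J=O(d)$.

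\smallskip
\emph{Step 2: the ladder carries the origin until $\alpha_J$.}
The process $|z_0+W(s)|^2-b_0^2d-ds$ is a centered martingale with variance $O(d)$ for $s\le1$. Since $b_0^2+\alpha_0<1$, Doob's inequality shows that peak $0$ covers the origin throughout $[0,\alpha_0]$ with probability $1-o(1)$. We claim next that
\begin{equation}\label{eq:ladder}
 n_{j+1}k^-_s(z_{j+1})\ge d^2\qquad(\alpha_j\le s\le\alpha_{j+1}).
\end{equation}
This holds at $\alpha_j$ by definition. By \eqref{eq:p}, the left side increases until $s=81t_j$. For later times, Jensen's inequality bounds it below by
\[
 \frac{v_-}{v}\,e^{d\psi(s)/2},\qquad \psi(s)=\log\frac{t_{j+1}}s-\frac{101\,t_j}s .
\]
The function $\psi$ is concave in $\log s$, with $\psi(81t_j)\ge1$ and $\psi(\alpha_{j+1})\ge b_{j+1}^2/2$. This proves \eqref{eq:ladder}.

\smallskip
\emph{Step 3: the ladder does not carry its own centers.}
We show that the ladder's contribution to $R^+_{\beta_j}(z_j)$ is exponentially small.

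Stack $0$ contributes at most $\Pr(\chi_d^2\le2^{2/d}d/\beta_j)$, where $\beta_j\ge1+b_0^2$. A stack $i$ with $1\le i\le j$ contributes at most $2(t_i/\beta_j)^{d/2}$. These terms have an exponentially small sum.

Stack $j+1$ lies on the other side of the origin. For $p$ within $\sqrt d$ of $z_{j+1}$, this gives $|p-z_j|^2\ge|p|^2+18b_jdt_j$. Using \eqref{eq:p} and $t_j(1/\alpha_j-1/\beta_j)\le5b_j^2$, we get
\[
 \log\frac{g_{\beta_j}(p-z_j)}{g_{\alpha_j}(p)}\le\frac d2\,(605b_j^2-17b_j)\le-5b_jd .
\]
Dilating the ball of integration from the smaller radius to the larger moves each point by $O(d^{-1/2})$. This changes both the volume and $g_{\beta_j}(p-z_j)$ by a bounded factor. Since $n_{j+1}k^-_{\alpha_j}(z_{j+1})\le d^2+1$, stack $j+1$ contributes at most $Cd^2e^{-5b_jd}$.

For $i>j$, the acceptance ball around $z_j$ is at distance at least $7\sqrt{dt_i}$ from $z_{i+1}$. With $Q=t_i/\beta_j\ge e^{79}$, stack $i+1$ contributes at most $2(e^{122}Q)^{d/2}e^{-49dQ/2}\le e^{-dQ}$. These terms also have an exponentially small sum.

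\smallskip
\emph{Step 4: a surrounding field carries the origin until $S$.}
Take $m$ and $\Sigma$ from Lemma~\ref{lem:medium}, and regard $m$ as a function on $\R^d$ that ignores the extra coordinates. Let
\[
 \Omega=\bigl\{dt_J/4\le|z|^2\le4dS\bigr\}\setminus\bigl\{|z|^2\le4dt_J,\ \langle z,z_J\rangle\ge|z_J|^2/2\bigr\}.
\]
Put $L=(1+\zeta)\log S$. At each $z\in5\mathbb Z^d\cap\Omega$, place $\lfloor5^dL\,m(z/\lambda)/v\rfloor$ peaks. These peaks form the \emph{field}, and they complete the landscape. Since $2\pi e<25$, we have $5^dL/v\to\infty$, so rounding is negligible.

Let $s\ge d^5$ and $s_\pm=(1-d^{-2})^{\mp1}s$. Apply \eqref{eq:shift} with $\eta=1/d$. For every $z'$ in the lattice cube centered at $z$, and for either radius $r$,
\[
 e^{-2/d}g_{s_-}(z'-y)\le k^r_s(z-y)/v_r\le e^{2/d}g_{s_+}(z'-y).
\]
Integrate over the cubes, and use that $m$ is bounded and uniformly continuous. With $Y_\pm=y+W(s_\pm)$, the field's contribution $\widetilde R$ to coverage satisfies
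\begin{align}
 \widetilde R^-_s(y)&\ge L\,\E\bigl[m(Y_-/\lambda);\ \operatorname{dist}(Y_-,\Omega^c)>3\sqrt d\,\bigr]-o(L),\label{eq:f1}\\
 \widetilde R^+_s(y)&\le\kappa L\,\E\bigl[m(Y_+/\lambda)+o(1);\ \operatorname{dist}(Y_+,\Omega)\le3\sqrt d\,\bigr],\label{eq:f2}
\end{align}
uniformly in $y$ and $s$.

Take $y=0$ and $\alpha_J\le s\le S$. Then $|Y_-|^2/(ds)\to1$ in probability, so $Y_-$ lies well inside the annulus. With probability $1-o(1)$ it is also far from the removed set. For $s\ge8t_J$ this follows from its norm. For $s\le8t_J$, its first coordinate has standard deviation at most $\sqrt{8t_J}=o(|z_J|)$. Finally, $s/\lambda^2\to\infty$, so $\E\,m(Y_-/\lambda)\to1$ by periodicity. Thus \eqref{eq:f1} gives $R^-_s(0)\ge(1-o(1))L$.

Together with \eqref{eq:ladder}, this shows that $R_s^-(0)\ge(1+\zeta/2)\log S$ on all of $[\alpha_0,S]$. By Lemma~\ref{lem:high} with $\eta=1/d$ and radius $\delta$, failure in this interval has probability $o(1)$. Hence $\Pr(\vartheta_1(0)>S)\to1$.

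\smallskip
\emph{Step 5: every center fails early.}
First consider a ladder center. At time $\beta_J$, a Gaussian started at $z_J$ lies well inside the removed set, except with exponentially small probability. By \eqref{eq:f2}, $\widetilde R^+_{\beta_J}(z_J)$ is exponentially small.

For $j<J$, the acceptance ball around $z_j$ is at distance at least $\sqrt{dt_J}/3$ from $\Omega$. The monotonicity of $g_s$ in $s$ gives $\widetilde R^+_{\beta_j}(z_j)\le\widetilde R^+_{t_J/16}(z_j)$. The latter is exponentially small by \eqref{eq:f2} and the $\chi^2$ tail bound. In view of Step 3,
\begin{equation}\label{eq:die1}
 \Pr\bigl(\vartheta_\kappa(z_j)>\beta_j\bigr)\le R^+_{\beta_j}(z_j)\le e^{-a_1d}\qquad(0\le j\le J).
\end{equation}

Now let $y$ be a field center, so that $m(y/\lambda)>0$. Choose $s$ so that $s_+/\lambda^2$ is the scale in $\Sigma$ that Lemma~\ref{lem:medium} provides at $y/\lambda$. Then $s=\Theta(\lambda^2)$, and \eqref{eq:f2} gives
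\[
 \widetilde R^+_s(y)\le\kappa L\bigl(\tfrac12+\zeta+o(1)\bigr)\le\bigl(\kappa/2+4\zeta+o(1)\bigr)\log S .
\]
The ladder adds at most $2(J+1)(t_J/s)^{d/2}e^{-dt_J/(18s)}$. This is $o(1)$, because $t_J/s\to\infty$. On the other hand, $\Lambda(s)=(\kappa/2+5\zeta-o(1))\log S$. Lemma~\ref{lem:low} therefore gives
\begin{equation}\label{eq:die2}
 \Pr\bigl(\vartheta_\kappa(y)>s\bigr)\le s^{-2}=O(1/S).
\end{equation}

\smallskip
\emph{Step 6: expectations.}
The ladder has at most $(J+1)(2\pi S)^{d/2}$ peaks, since $v\ge1$. The field has at most $L\|m\|_\infty(9S)^{d/2}$. So $N^{2/d}=O(S)$. By \eqref{eq:block} and the Markov property, a center that outlives the time in \eqref{eq:die1} or \eqref{eq:die2} has expected remaining lifetime $O(S)$.

Fix $a=\min\{a_1,1\}$. Both probabilities are then $O(1/S)$, and every center has expected survival time $O(d\lambda^2)$. This is at most $S^{\kappa/2+\varepsilon}$ for large $d$.
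\end{proof}

The solution in Theorem~\ref{thm:upper} gives up one ten-thousandth of the permitted loss in fitness. For $\kappa=1$, its lifetime in units of $T$ is almost the square of that of the best current optimum.

\section{Asymptotic regimes and deployment analysis}\label{sec:deploy}

The two theorems determine the worst-case cost of deploying a current optimum. We record this exponent and then describe two regimes in which the worst case cannot occur.

\subsection{The price of tracking the optimum}

\begin{corollary}[Exact exponent]\label{cor:exact}
Fix $1\le\kappa<2$, and consider inequalities of the form
\[
 \TMO_\kappa/T\ \ge\ (\OPT/T)^\theta/P(d)
\]
that hold for all $d,\sigma,\delta$ and all landscapes. If $\theta<\kappa/2$, such an inequality holds with a polynomial $P$. If $\theta>\kappa/2$, none holds with $P(d)=e^{o(d)}$.
\end{corollary}

\begin{proof}
The first claim follows from Theorem~\ref{thm:lower}, since $2d+\log X\le2d(1+\log X)$. For the second, apply Theorem~\ref{thm:upper} with $\varepsilon<\theta-\kappa/2$, and use $\OPT\ge TS/2$.
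\end{proof}

At a fixed threshold, leaving the set of current optima can therefore square the normalized lifetime, and essentially no more. The case $\kappa=2$ of Theorem~\ref{thm:lower} shows that this gain is sensitive to the threshold. Enlarging the tolerance by the factor $2^{1/d}=1+O(1/d)$ lets a current optimum match the original value of $\OPT$, up to the factor $(2d+\log X)^C$.

\subsection{Few peaks or fixed dimension}

A large gap requires many peaks. Indeed, \eqref{eq:block} and $\TMO_1\ge T$ give $\OPT\le90N^{2/d}\,\TMO_1$. The ratio is thus bounded when $N$ is at most exponential in $d$. For $\kappa>1$, examples such as those of Theorem~\ref{thm:upper} also require growing dimension.

\begin{proposition}[Fixed dimension]\label{prop:fixed}
Fix $d$ and $\kappa\in(1,2]$. There is $p=p(d,\kappa)>0$ such that the following holds for every landscape with $\delta^2\ge d\sigma^2$. If $|x-c_i|\le\delta$ and $\Pr(\tau_1(x)>t)\ge1/2$, then $\Pr(\tau_\kappa(c_i)>t)\ge p$.
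\end{proposition}

\begin{proof}
In the rescaled model $\delta^2=d$. Let $S=t/T$. Choose $\eta\in(0,1/2]$ with $\kappa':=(1-\eta)^2e^{-2\eta}\kappa>1$, and let $r=(1-\eta/d)\delta_\kappa$.

Let $s\le S$ exceed a constant depending on $d$ and $\kappa$, and put $u=(1-\eta/d)s$. Lemma~\ref{lem:low} gives $R^\delta_u(x)>\Lambda(u)$. Averaging \eqref{eq:shift} over shifts of length at most $4\sqrt d$ then gives
\[
 R^r_s(c_i)\ge(1-\eta)\kappa e^{-2\eta}\Lambda(u).
\]
Deleting peak $i$ lowers this coverage by at most one. By Lemma~\ref{lem:high}, the other peaks leave $c_i$ uncovered at an observation time in $[2^l,2^{l+1}]\cap[0,S]$ with probability at most $2^{-(\kappa'-1-o(1))l}$ as $l\to\infty$. Choose $l_0=l_0(d,\kappa)$ so that these bounds sum to at most $1/2$ over $l\ge l_0$.

Independently of the other peaks, peak $i$ stays within $\sqrt d$ of $c_i$ until time $2^{l_0}$ with a positive probability depending only on $d$ and $\kappa$. Take $p$ to be half of that probability.
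\end{proof}

These two bounds are consistent with the good performance of peak centers reported by \citet{adam}, whose experiments use two dimensions and at most 25 peaks.

\section{Concluding remarks}\label{sec:end}

With one peak, the current optimum is the most persistent deployment. With arbitrarily many identical peaks, the best current optimum is guaranteed the square root of the optimal normalized lifetime, up to the factor in Theorem~\ref{thm:lower}, and no higher power is guaranteed. A conflict between TMO and ROOT therefore needs no drift, anisotropy or forecast. It can arise from the arrangement of the peaks alone.

The results have definite limits. The peaks share one height, width and volatility, they move independently, and the search space has no boundary. The extremal landscapes are worst-case constructions with $e^{O(d^2)}$ peaks and very large constants. They are not practical benchmarks, and no simulations are reported. We have not optimized the power of $d$ in Theorem~\ref{thm:lower}, nor determined the largest gap in a fixed dimension when the threshold is not relaxed. That question, and the extension to peaks of unequal and changing shapes, are left open.

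\end{document}
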